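# Finding a Walrasian equilibrium is hard for two agents and a sales tax

Claude

*Autonomous unpublished manuscript*

We ask whether approximate Walrasian equilibria remain easy to find for a fixed number of agents when purchases are taxed at a flat rate $\tau$ and the revenue is rebated. The answer depends on a coefficient $\gamma\in[0,1]$ that bounds how far the agents' concave utilities are from being separable by goods. If $\gamma(1+\tau)\le 1$, an $\varepsilon$-approximate equilibrium can be found with a number of concave maximizations that is polynomial in $1/\varepsilon$ and logarithmic in the number of goods. If $\gamma(1+\tau)>1$, the problem is PPAD-hard at inverse polynomial accuracy, even for two agents with quadratic utilities. In particular, with general concave utilities, every fixed positive tax rate makes the two-agent problem hard.

## 1. INTRODUCTION

Walrasian equilibria are hard to compute in general [Chen et al. 2009a], and one of the few broad exceptions is the case of a fixed number of agents. [Echenique and Wierman 2012] argue that this exception covers much of macroeconomics and finance, where models have many goods and few agents. They also contrast it with Nash equilibrium, which is already hard for two players [Chen et al. 2009b].

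Their approach, which follows [Negishi 1960], uses two facts: there are few agents, and equilibria are Pareto efficient. Applied models often keep the first and give up the second, because they contain taxes. Indeed, tax analysis was one of the first uses of equilibrium algorithms [Shoven and Whalley 1973]. It is therefore natural to ask whether a small number of agents is enough on its own.

To answer this question we add a single, simple distortion to an exchange economy. Every purchase is taxed at the same rate $\tau$, and the revenue is returned in equal shares. We measure the interaction between goods in a concave utility function by a coefficient $\gamma$, which is $0$ for separable utilities and never exceeds $1$.

Our main result is that the boundary of tractability is the curve $\gamma(1+\tau)=1$, for every fixed bound $n\ge2$ on the number of agents. On and below the curve there is a fully polynomial approximation scheme, given a subroutine for concave maximization (Theorem 2.1). Above it, the problem is PPAD-hard for two agents with quadratic utilities (Theorem 2.2). Thus separable utilities tolerate any tax, while the class of all concave utilities tolerates none. Section 5 gives the same threshold in terms of the condition number of the Hessian.

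The closest work on taxes is [Codenotti et al. 2006], which obtains algorithms for several special markets that are tractable without taxes, such as homothetic Fisher markets under a uniform tax regime. Without taxes, and for a fixed number of agents, [Devanur and Kannan 2008] compute exact equilibria for separable piecewise linear utilities, and [Garg et al. 2022] give approximation schemes for non-separable ones. The case $\tau=0$ of Theorem 2.1 is a version of these approximation results and of those of Echenique and Wierman; the contribution here is the case $\tau>0$. It is known that distortions can create multiple equilibria even with one consumer [Foster and Sonnenschein 1970], and that they add side conditions to Negishi's problem [Kehoe et al. 1992]. Finally, [Chen et al. 2017] derive hardness from non-monotone demand in untaxed markets, using a growing number of agents.

## 2. MAIN RESULT

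### 2.1. Basic notation

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, coordinatewise for vectors. The vector of ones is $\mathbf 1$, the $\ell_1$ norm is $|\cdot|$, and the Euclidean norm is $\|\cdot\|$. The closed standard simplex in $\mathbf R^n$ is $\Delta$.

Let $X=[0,2]^l$ and let $u:X\to\mathbf R$ be concave. Given $x,x'\in X$ and supergradients $g,g'$ of $u$ at these points, put $e_s=(g_s-g'_s)(x_s-x'_s)$. Concavity gives $\sum_s e_s\le0$. An individual $e_s$ can be positive, but only through the effect of other goods on the marginal utility of good $s$. The *interaction coefficient* $\gamma(u)$ is the least $\gamma\in[0,1]$ such that, for all such $x,x',g,g'$,

$$\sum_s e_s^+\le\gamma\sum_s e_s^-. \tag{1}$$

Equivalently, $\sum_s d_se_s\le0$ for all $d\in[\gamma,1]^l$. If $u$ is additively separable then $\gamma(u)=0$. If $u$ is $C^1$ it suffices to check (1) for gradients, because subtracting normal vectors of the box can only lower each $e_s$.

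### 2.2. Exchange economies with a sales tax

There are $l$ goods and at least two agents. Agent $i$ has an endowment $\omega_i\in\mathbf R^l_+$, and units are chosen so that $\sum_i\omega_i=\mathbf 1$. Her utility $u_i:X\to[0,1]$ is continuous, concave and nondecreasing. An *allocation* is a list $x=(x_i)$ of nonnegative bundles with $\sum_ix_i=\mathbf 1$. Restricting consumption to $X$ is the usual truncation, and by concavity it does not affect exact equilibria.

The tax rate is a rational $\tau\ge0$, and we write $t=1+\tau$. A seller of good $s$ receives $p_s$ per unit and a buyer pays $tp_s$. The net cost to agent $i$ of the bundle $y$ is therefore

$$c_i(p,y)=p\cdot(y-\omega_i)+\tau\,p\cdot(y-\omega_i)^+ .$$

This is linear in $p$, and it is convex in $y$ when $p\ge0$. At an allocation $x$, the tax revenue is $R=\sum_ic_i(p,x_i)\ge0$.

We denote by $E(n,\gamma,\tau)$ the family of economies with at most $n$ agents, any number of goods, tax rate $\tau$, and $\gamma(u_i)\le\gamma$ for all $i$.

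### 2.3. Exact and approximate equilibria

In an economy with $n$ agents, an *$\varepsilon$-approximate equilibrium* is a price vector $p\ge0$ with $|p|=1$, together with an allocation $x$, such that for all $i$:

1. $|c_i(p,x_i)-R/n|\le\varepsilon$, i.e., budgets approximately balance;
2. if $y\in X$ and $c_i(p,y)\le R/n$, then $u_i(y)\le u_i(x_i)+\varepsilon$, i.e., agents approximately optimize.

The case $\varepsilon=0$ is an exact equilibrium. For $\tau=0$ this is the $\varepsilon$-approximate equilibrium of [Echenique and Wierman 2012, Section 4], with prices normalized and consumption restricted to $X$. Approximate equilibria exist in every economy, for every $\varepsilon>0$ (Section 3.4).

### 2.4. Main result

Following Echenique and Wierman, we treat exact concave maximization as a subroutine. We call it only to maximize a multiple of one agent's utility minus a separable, convex, piecewise linear cost.

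**THEOREM 2.1.** *Suppose $\gamma(1+\tau)\le1$. There is an algorithm that, for any economy in $E(n,\gamma,\tau)$ and any $\varepsilon\in(0,1)$, finds an $\varepsilon$-approximate equilibrium using $(nt/\varepsilon)^{O(n)}\log(l+1)$ concave maximizations and $(nt/\varepsilon)^{O(n)}\,\mathrm{poly}(l)$ other operations. For quadratic utilities with rational data, and fixed $n$ and $\tau$, it runs in time polynomial in the input size and $1/\varepsilon$.*

**THEOREM 2.2.** *Fix $\tau$ and $\gamma\le1$ with $\gamma(1+\tau)>1$. There is $c>0$ such that finding a $cl^{-6}$-approximate equilibrium in $E(2,\gamma,\tau)$ is PPAD-hard, even for strictly increasing, strictly concave quadratic utilities. Assuming the PCP-for-PPAD conjecture, the same holds for some constant accuracy $\varepsilon>0$.*

The conjecture is stated in Section 4.1. A proof of it has been announced in [OpenAI 2026].

## 3. A PROOF OF THEOREM 2.1

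### 3.1. Adapting Negishi's approach

Negishi's approach fixes welfare weights, solves a planner's problem, and then searches for weights at which budgets balance. With a tax, the planner's problem no longer describes equilibria. The weights still make sense, however, as inverse marginal utilities of income.

Without a tax, demand at a fixed marginal utility of income obeys the law of demand, which makes price adjustment stable [Bewley 1980]. We show that this law survives the tax when $\gamma t\le1$. We can then replace the planner by a price adjustment process and average its iterates, as in [Freund and Schapire 1999].

We also average across neighboring weights. This avoids any need for a modulus of continuity for the map from weights to transfers.[^1]

[^1]: Lemma 3.2 in the working paper of Echenique and Wierman states that this map is $(n-1)$-Lipschitz. Its proof bounds the transfers and not their differences, and the statement fails. With one good, two agents who each own half of it, and $u_i(x)=(1-e^{-ax})/a$, the first agent's transfer has slope $e^{-a/2}/a$ in her weight at equal weights. This is unbounded as $a\to0$. We do not use that lemma.

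### 3.2. An algorithm

We may take $n$ to be the exact number of agents. Set

$$\eta=\frac{\varepsilon^2}{640n^2t^2},\qquad h=\frac{\eta^3}{12nt},\qquad\sigma=14t\eta .$$

We perturb the economy slightly. Let $\hat c_i$ be the cost function for the lower tax rate $(1-\eta)\tau$, let $\hat t=1+(1-\eta)\tau$, and let

$$\hat u_i(y)=\Big(1-\frac\varepsilon4\Big)u_i(y)+\frac{\varepsilon}{8l}\,\mathbf 1\cdot y .$$

Then $\hat u_i$ takes values in $[0,1]$, differs from $u_i$ by at most $\varepsilon/4$, and has the same interaction coefficient.

Let $P=\{p\ge0:|p|\le1/\eta\}$. For $\lambda\in\Delta$ put $w_i=\lambda_i+\eta$. A *response* to $(\lambda,p)$ is a list $x$ in which each $x_i$ maximizes $w_i\hat u_i(y)-\hat c_i(p,y)$ over $y\in X$. Its *excess demand* is $z=\sum_ix_i-\mathbf 1$.

A *lottery* is a finitely supported random triple $(\lambda,p,x)$ with $\lambda\in\Delta$, $p\in P$ and $x$ a response to $(\lambda,p)$, such that

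$$\mathbf E[(q-p)\cdot z]\le h\quad\text{for all }q\in P. \tag{2}$$

A mixture of lotteries is a lottery. We denote expectations by bars, and associate with a lottery the numbers

$$m_i=\mathbf E\,\hat c_i(p,x_i),\qquad m=\frac1n\sum_im_i,\qquad G_i=m_i-m-\sigma(1-n\bar\lambda_i).$$

Note that $\sum_iG_i=0$. The last term in $G_i$ is a small subsidy for agents with low weight, whose utility is most sensitive to errors in income.

Lotteries are produced by the multiplicative weights rule. Given $k$ alternatives with payoffs in $[-B,B]$, which may be chosen adaptively, this rule picks mixtures whose average payoff over $K$ rounds is within $O(B\sqrt{\log k/K})$ of the best alternative [Freund and Schapire 1999].

Fix $\lambda$, and take as alternatives the $l+1$ vertices $q$ of $P$. In each round the rule picks some $p\in P$, we compute a response, and $q$ earns $q\cdot z$. Here $B=2n/\eta$. After $K=O(n^2\eta^{-2}h^{-2}\log(l+1))$ rounds, a uniformly chosen round satisfies (2).

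The algorithm is as follows.

1. Construct the standard simplicial subdivision of $\Delta$ whose vertices have coordinates that are multiples of $1/\lceil1/h\rceil$. Two vertices of one subsimplex differ by at most $h$ in each coordinate.
2. At each vertex $\lambda$, compute a lottery as above, and its vector $G(\lambda)$.
3. By solving a linear program for each subsimplex, find one in which a convex combination of the vectors $G(\lambda)$ is zero. Mix the corresponding lotteries with these coefficients.
4. For the mixed lottery, put $\tilde x_i=\bar x_i/(1+3\eta)$ and $r=\mathbf 1-\sum_i\tilde x_i$. Report the prices $\bar p/|\bar p|$ and the bundles $x_i^*=\tilde x_i+r/n$.

### 3.3. Four lemmas

The first lemma is the only place where the assumption $\gamma t\le1$ enters.

**LEMMA 3.1.** *Let $\pi,\pi'\ge0$, and let $y$ and $y'$ maximize $\hat u_i-\hat c_i(\pi,\cdot)$ and $\hat u_i-\hat c_i(\pi',\cdot)$ over $X$, respectively. Put $L=-(\pi-\pi')\cdot(y-y')$. Then $L\ge0$ and*

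$$\hat c_i(\pi',y)+\hat c_i(\pi,y')-\hat c_i(\pi,y)-\hat c_i(\pi',y')\le\frac{2t}{\eta}L .$$

PROOF. Write $\hat c_i(\pi,y)=\sum_s\pi_s\varphi_s(y_s)$, where each $\varphi_s$ is convex on $\mathbf R$ with slopes in $[1,\hat t\,]$. By the sum rule for subgradients [Rockafellar 1970, Theorem 23.8], $\hat u_i$ has a supergradient $g$ at $y$ with $g_s=d_s\pi_s$ and $d_s\in\partial\varphi_s(y_s)$. Define $g'$ and $d'$ in the same way at $y'$.

Let $a_s=(\pi_s-\pi'_s)(y_s-y'_s)$ and $A^\pm=\sum_sa_s^\pm$, so that $L=A^--A^+$. Since $\varphi_s$ is convex,

$$e_s=d_sa_s+\pi'_s(d_s-d'_s)(y_s-y'_s)\ge d_sa_s .$$

Hence $a_s^+\le e_s^+$ and $e_s^-\le\hat t\,a_s^-$. By (1), $A^+\le\gamma\hat tA^-\le(\hat t/t)A^-$, and so $L\ge(\eta\tau/t)A^-\ge0$.

The left side of the claimed inequality equals $-\sum_s(\pi_s-\pi_s')(\varphi_s(y_s)-\varphi_s(y'_s))$. It is therefore at most $tA^--A^+=L+\tau A^-\le(1+t/\eta)L$. □

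**LEMMA 3.2.** *Every lottery satisfies $\mathbf E[p\cdot z]\ge-h$, $|\bar p|\le3$ and $\bar z\le3\eta\mathbf 1$, and it has $G_i<0$ whenever $\bar\lambda_i=0$. Step 3 of the algorithm succeeds.*

PROOF. Taking $q=0$ in (2) gives the first bound. Comparing $x_i$ with the bundle $0$ gives $p\cdot x_i\le\hat c_i(p,x_i)-\hat c_i(p,0)\le w_i$. Since $\sum_iw_i\le2$, we get $p\cdot z\le2-|p|$. Hence $|\bar p|\le2+h$. Taking $q$ to be the $s$th nonzero vertex of $P$ gives $\bar z_s/\eta\le2+h$.

Comparing $x_i$ with $\omega_i$ gives $\hat c_i(p,x_i)\le w_i$. Also $nm\ge\mathbf E[p\cdot z]\ge-h$. So $\bar\lambda_i=0$ implies $G_i\le\eta+h-\sigma<0$.

Extend $G$ from the vertices to $\Delta$, affinely on each subsimplex. We still have $\sum_iG_i=0$, and $G_i(\lambda)<0$ when $\lambda_i=0$. By Brouwer's theorem, the map $\lambda\mapsto(\lambda+G^-)/(1+|G^-|)$ has a fixed point, at which $G^-=|G^-|\lambda$. If $G^-\neq0$ there, then every $G_i$ is negative, which is impossible. So $G^-=0$, and therefore $G=0$. □

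Call a lottery *balanced* if $G=0$ and any two values of $\lambda$ differ by at most $h$ in each coordinate. Step 3 produces a balanced lottery. The next lemma shows that its averages behave almost like a single response.

**LEMMA 3.3.** *In a balanced lottery, for all $i$:*

*(a) $\bar w_i(\hat u_i(y)-\hat u_i(\bar x_i))\le\hat c_i(\bar p,y)-m_i+h$ for all $y\in X$;*

*(b) $|\hat c_i(\bar p,\bar x_i)-m_i|\le\eta$;*

*(c) $\bar p\cdot\bar z\ge-\eta$.*

PROOF. Take expectations in $w_i\hat u_i(y)-\hat c_i(p,y)\le w_i\hat u_i(x_i)-\hat c_i(p,x_i)$. Since $|w_i-\bar w_i|\le h$ and $\hat u_i$ is concave with values in $[0,1]$, we have $\mathbf E[w_i\hat u_i(x_i)]\le\bar w_i\hat u_i(\bar x_i)+h$. This proves (a).

Let $(\lambda',p',x')$ be an independent copy of the lottery, and put

$$L_i=-(p-p')\cdot(x_i-x'_i),\qquad D_i=\hat c_i(p',x_i)+\hat c_i(p,x'_i)-\hat c_i(p,x_i)-\hat c_i(p',x'_i).$$

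Apply Lemma 3.1 with $\pi=p/w_i$ and $\pi'=p'/w'_i$, and multiply by $w_i$. This gives its two inequalities for the prices $p$ and $(w_i/w_i')p'$. The latter is within $\ell_1$ distance $h|p'|/\eta$ of $p'$. Quantities differ by at most $2$, and values of $\varphi_s$ by at most $2t$, so

$$L_i\ge-\frac{2h}{\eta}|p'|,\qquad D_i\le\frac{2t}\eta L_i+\frac{6th}{\eta^2}|p'|. \tag{3}$$

By independence, $\sum_i\mathbf EL_i=2\,\mathbf E[(\bar p-p)\cdot z]$, which is at most $2h$ by (2). By independence and convexity,

$$\mathbf ED_i=2(\mathbf E\,\hat c_i(\bar p,x_i)-m_i)\ge2(\hat c_i(\bar p,\bar x_i)-m_i).$$

Since $\mathbf E|p'|\le3$, the second inequality in (3) gives

$$\sum_i\big(\hat c_i(\bar p,\bar x_i)-m_i\big)\le\frac{2th}\eta+\frac{9nth}{\eta^2}\le\frac{11nth}{\eta^2}.$$

Each term is at least $-h$, by (a) with $y=\bar x_i$. So each has absolute value at most $12nth/\eta^2=\eta$, which is (b).

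Finally, the first inequality in (3) gives $\bar p\cdot\bar z\ge\mathbf E[p\cdot z]-3nh/\eta\ge-h-3nh/\eta\ge-\eta$. □

**LEMMA 3.4.** *Applied to a balanced lottery satisfying (a)–(c), step 4 reports an $\varepsilon$-approximate equilibrium.*

PROOF. Since $\bar z\le3\eta\mathbf 1$, we have $r\ge0$, so $x^*$ is an allocation. Both $x_i^*$ and $\bar x_i$ dominate $\tilde x_i$. By (c) and $|\bar p|\le3$,

$$\bar p\cdot r=\frac{3\eta|\bar p|-\bar p\cdot\bar z}{1+3\eta}\le10\eta,\qquad\bar p\cdot(\bar x_i-\tilde x_i)=3\eta\,\bar p\cdot\tilde x_i\le9\eta .$$

Thus $|\hat c_i(\bar p,x_i^*)-\hat c_i(\bar p,\bar x_i)|\le10t\eta$. Restoring the true tax rate adds at most $3\tau\eta$ to the cost of $x_i^*$. With (b), and with $R$ computed at $(\bar p,x^*)$, we obtain

$$|c_i(\bar p,x_i^*)-m_i|\le13t\eta,\qquad|R/n-m|\le13t\eta. \tag{4}$$

*Optimality.* Suppose $c_i(\bar p,y)\le R/n$. Using (a), $\hat c_i\le c_i$, (4) and $G_i=0$,

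$$\bar w_i(\hat u_i(y)-\hat u_i(\bar x_i))\le m-m_i+13t\eta+h\le n\sigma\bar\lambda_i\le n\sigma\bar w_i .$$

As $\hat u_i$ is nondecreasing, concave and nonnegative, $\hat u_i(x_i^*)\ge\hat u_i(\tilde x_i)\ge\hat u_i(\bar x_i)-3\eta$. Hence $u_i(y)-u_i(x_i^*)\le n\sigma+3\eta+\varepsilon/2\le\varepsilon$. This conclusion does not depend on the scale of prices.

*Budgets.* Choose $j$ with $\bar w_j\ge1/n$, and apply (a) and (b) to $y=\bar x_j+\frac12\mathbf 1\in X$. This gives $\varepsilon/(16n)\le t|\bar p|/2+2\eta$, so $|\bar p|\ge\varepsilon/(16nt)$. By (4) and $G=0$, every agent has

$$|c_i(\bar p,x_i^*)-R/n|\le26t\eta+n\sigma\le40nt\eta .$$

After dividing by $|\bar p|$, the error is at most $640n^2t^2\eta/\varepsilon=\varepsilon$. □

It remains to count operations. The subdivision has $(nt/\varepsilon)^{O(n)}$ vertices and subsimplices, and each vertex requires $nK$ maximizations.

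For quadratic utilities, each maximization is a convex quadratic program, which can be solved exactly in polynomial time [Kozlov et al. 1980]. The prices chosen by multiplicative weights can be rounded down to polynomially many bits, since an $\ell_1$ error of $\delta$ adds at most $2n\delta$ to the left side of (2). This proves Theorem 2.1.

### 3.4. Existence above the threshold

A deterministic balanced lottery satisfies (a)–(c) trivially, whatever the value of $\gamma$. To see that one exists, apply Kakutani's theorem on $\Delta\times P\times X^n$ to the correspondence

$$(\lambda,p,x)\mapsto\Big\{\frac{\lambda+G^-}{1+|G^-|}\Big\}\times\arg\max_{q\in P}q\cdot z\times\{\text{responses to }(\lambda,p)\},$$

where $G$ is computed from $m_i=\hat c_i(p,x_i)$. A fixed point satisfies (2), and the proof of Lemma 3.2 shows that it has $G=0$. By Lemma 3.4, every economy has an $\varepsilon$-approximate equilibrium.

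## 4. A PROOF OF THEOREM 2.2

Throughout this section $\gamma t>1$, and constants depend only on $\tau$ and $\gamma$.

### 4.1. An overview of polymatrix games

Consider a polymatrix game with $N$ players, two actions each, degree at most three, and payoffs in $[0,1]$. A mixed profile is a vector $y\in[0,1]^N$, where $y_s$ is the probability that player $s$ takes action $1$. Let $f_s(y)$ be her payoff from action $1$ minus her payoff from action $0$.

The map $f$ is affine with bounded coefficients. Its linear part $M$ has at most three nonzero entries in each row and column, so its operator norm is $O(1)$. The sum of the players' regrets is

$$\mathrm{Reg}(y)=\max_{v\in[0,1]^N}f(y)\cdot(v-y).$$

There is a constant $\varepsilon_0>0$ such that it is PPAD-hard to find a profile in which every regret is at most $\varepsilon_0$ [Rubinstein 2018]. The PCP-for-PPAD conjecture [Babichenko et al. 2016], in its polymatrix form, asserts that for some constants $\varepsilon_1,\delta_1>0$ it is PPAD-hard to find a profile in which all but a $\delta_1$ fraction of the regrets are at most $\varepsilon_1$.

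### 4.2. The economy

There are $l=2N$ goods, in two groups of $N$. Agent 2 owns the first group and agent 1 owns the second. We describe a bundle of agent $i$ by her net trade $(a,b)$, where $a\in[0,2]^N$ refers to the other agent's goods and $b\in[-1,1]^N$ to her own. Define

$$Q(a,b)=\frac{1+t}2\big(t\|a\|^2+\|b\|^2\big)+2t\,a\cdot b,$$

$$Q_1=Q+t\mu\,b\cdot f(a),\qquad Q_2=Q+\mu\,a\cdot f(-b),$$

$$U_i=\frac1l\big(t\,\mathbf 1\cdot a+\mathbf 1\cdot b-\beta Q_i\big),\qquad u_i=\frac{U_i+1}{t+2}.$$

Here $\mu>0$ is a small rational constant, fixed in the next lemma, and $\beta>0$ is a rational parameter. On $X$ we have $Q_i=O(l)$, and the partial derivatives of $Q_i$ are $O(1)$. So, when $\beta$ is below a suitable constant, $u_i$ is strictly increasing with values in $[0,1]$.

The form $Q$ lies exactly at the threshold. It will force the two agents to buy nearly equal quantities from each other, while leaving those quantities undetermined. The small terms involving $f$ then select a Nash equilibrium. In this respect the economy resembles an imitation game [McLennan and Tourky 2010].

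**LEMMA 4.1.** *For every sufficiently small constant $\mu$, each $u_i$ is strictly concave and $\gamma(u_i)\le\gamma$.*

PROOF. Let $H$ be the Hessian of $Q_i$. It suffices to show that $\sum_sd_s\xi_s(H\xi)_s>0$ for all $\xi\ne0$ and $d\in[\gamma,1]^l$. When $\mu=0$, this sum splits into $N$ forms in two scalar variables,

$$d\,t(1+t)a^2+2t(d+d')ab+d'(1+t)b^2,\qquad d,d'\in[\gamma,1].$$

The determinant of such a form is $t(td-d')(td'-d)$, which is positive because $t\gamma>1$. By compactness, the sum is at least $c_0\|\xi\|^2$ for a constant $c_0>0$. The terms involving $\mu$ change it by $O(\mu)\|\xi\|^2$. □

### 4.3. Three lemmas

Fix an $\varepsilon$-approximate equilibrium with $\varepsilon\le\beta^3$, where $\beta$ is sufficiently small. Let $p$ and $q$ be the prices of the two groups, so $|p|+|q|=1$. We omit prices from the notation $c_i$.

Let $y,z\in[0,1]^N$ be the purchases of agents 1 and 2. Their net trades are $(y,-z)$ and $(z,-y)$, and their costs are $tp\cdot y-q\cdot z$ and $tq\cdot z-p\cdot y$. These costs differ by at most $2\varepsilon$, so

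$$|p\cdot y-q\cdot z|\le\varepsilon. \tag{5}$$

**LEMMA 4.2.** *Both $|p|$ and $|q|$ are bounded below by a positive constant. There are nonnegative $\theta_1,\theta_2=O(1)$ such that, for all $x'\in X$,*

$$DU_i(x_i)\cdot(x'-x_i)\le\theta_i\big(c_i(x')-c_i(x_i)\big)+O(\beta^2). \tag{6}$$

PROOF. Let $W_i$ be the value of agent $i$'s endowment, and suppose $W_i>0$. The bundle $0$ costs $-W_i$, so it satisfies the constraint $c_i\le R/2$ strictly. Hence the problem of maximizing $U_i$ under this constraint has a Lagrange multiplier $\theta_i\ge0$. That is, if $V_i$ is its value, then $U_i(x')-\theta_i(c_i(x')-R/2)\le V_i$ on $X$.

Taking $x'=0$ gives $\theta_i\le(t+2)/W_i$. The equilibrium conditions give $V_i\le U_i(x_i)+(t+2)\varepsilon$, and then

$$U_i(x')-U_i(x_i)\le\theta_i\big(c_i(x')-c_i(x_i)\big)+(t+2+\theta_i)\varepsilon. \tag{7}$$

Some agent $i$ has $W_i\ge1/2$; let $j$ be the other. Apply (7) to the bundle in which $i$ buys one more unit of each of $j$'s goods. This gives $t/2-O(\beta)\le2(t+2)tW_j$, so $W_j$ is also bounded below. Thus (7) holds for both agents, with $\theta_i=O(1)$.

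Now apply (7) at $x_i+\beta(x'-x_i)$. The Hessian of $U_i$ has norm $O(\beta/l)$, so the left side is $\beta DU_i(x_i)\cdot(x'-x_i)+O(\beta^3)$. By convexity, the right side is at most $\beta\theta_i(c_i(x')-c_i(x_i))+O(\beta^3)$. Dividing by $\beta$ proves (6). □

Given $y',z'\in[0,1]^N$, consider the following changes in the net trades of agents 1 and 2, respectively:

$$\Big(\frac{y'-y}{t},\,z-z'\Big)\qquad\text{and}\qquad\Big(\frac{z'-z}t,\,y-y'\Big).$$

The new bundles lie in $X$ and still have $a\ge0\ge b$. So the two costs change by $\Gamma$ and $-\Gamma$, where, by (5),

$$\Gamma=p\cdot(y'-y)-q\cdot(z'-z)=p\cdot y'-q\cdot z'+O(\beta^3).$$

At the equilibrium net trades,

$$\begin{aligned}
D_aQ_1&=t(1+t)y-2tz-t\mu M^{\top}z,& D_bQ_1&=-(1+t)z+2ty+t\mu f(y),\\
D_aQ_2&=t(1+t)z-2ty+\mu f(y),& D_bQ_2&=-(1+t)y+2tz-\mu M^{\top}z .
\end{aligned}$$

Add the two inequalities (6). The terms $t\mathbf 1\cdot a+\mathbf 1\cdot b$ cancel, and so do the terms involving $M^\top$. What remains is

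$$\frac\beta l\Big[2(1+t)(z-y)\cdot(y'-y-z'+z)+\mu\Big(t-\frac1t\Big)f(y)\cdot(z'-z)\Big]\le(\theta_1-\theta_2)\Gamma+O(\beta^2). \tag{8}$$

Without a tax, the coefficient of $f$ would vanish as well. We next show that the right side is negligible when $y'=z'$.

**LEMMA 4.3.** *$|\theta_1-\theta_2|=O(\beta)$ and $|p-q|=O(\beta)$.*

PROOF. The left side of (8) is $O(\beta)$ in absolute value. The choices $(y',z')=(\mathbf 1,0)$ and $(0,\mathbf 1)$ give $\Gamma=|p|+O(\beta^3)$ and $\Gamma=-|q|+O(\beta^3)$. Since $|p|$ and $|q|$ are bounded below, the first claim follows.

For a change $(a',b')$ in net trade, the left side of (6) is $(t\mathbf 1\cdot a'+\mathbf 1\cdot b')/l+O(\beta)$. Let $S$ be the set of goods in the first group with $\theta_1p_s<1/l$, and let $T$ be the rest of that group. Apply (6) to three deviations: agent 1 buys one more unit of each good in $S$; agent 1 cancels her purchases in $T$; agent 2 sells all she has left in $T$. These show, in turn, that

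$$\sum_{s\in S}\Big(\frac1l-\theta_1p_s\Big),\qquad\sum_{s\in T}y_s\Big(\theta_1p_s-\frac1l\Big),\qquad\sum_{s\in T}(1-y_s)\Big(\theta_2p_s-\frac1l\Big)$$

are each at most $O(\beta)$. Replacing $\theta_2$ by $\theta_1$ and adding gives $|\theta_1p-\mathbf 1/l|=O(\beta)$.

The same argument for the second group gives $|\theta_1q-\mathbf 1/l|=O(\beta)$. Summing over all goods shows that $\theta_1=1+O(\beta)$, and hence $|p-q|=O(\beta)$. □

**LEMMA 4.4.** *$\mathrm{Reg}(y)=O(\sqrt\beta\,N)$.*

PROOF. Take $y'=z'=v$. Then $\Gamma=(p-q)\cdot v+O(\beta^3)$, so by Lemma 4.3 the right side of (8) is $O(\beta^2)$. Hence, for every $v\in[0,1]^N$,

$$2(1+t)\|z-y\|^2+\mu\Big(t-\frac1t\Big)f(y)\cdot(v-z)\le O(\beta N).$$

The choice $v=z$ gives $\|z-y\|^2=O(\beta N)$, and so $|z-y|=O(\sqrt\beta N)$. For general $v$ we get $f(y)\cdot(v-z)\le O(\beta N)$. Since the coordinates of $f(y)$ are bounded, $f(y)\cdot(v-y)\le O(\sqrt\beta N)$. □

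To finish, take $\beta=c_1/N^2$ for a small constant $c_1$. Any $\beta^3$-approximate equilibrium then gives $\mathrm{Reg}(y)\le\varepsilon_0$, and $\beta^3$ is a constant times $l^{-6}$. If instead $\beta$ is a small constant, we get $\mathrm{Reg}(y)\le\varepsilon_1\delta_1N$, so at most a $\delta_1$ fraction of the regrets exceed $\varepsilon_1$.

These instances have solutions of polynomial length. A $(\beta^3/2)$-approximate equilibrium exists by Section 3.4. Round its prices and purchases so that every cost, rebate and equilibrium utility changes by at most $\rho$. A bundle affordable after rounding becomes affordable before rounding once it is scaled by $1-O(\rho)$, because each $W_i$ is bounded below. So rounding adds $O(\rho)$ to the error, and $\rho$ can be a small multiple of $\beta^3$. This proves Theorem 2.2.

## 5. APPLICATIONS TO SEPARABLE UTILITIES, CONDITION NUMBERS, AND DESTROYED REVENUE

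### 5.1. Separable utilities and tariffs

Utilities that are additive across goods, dates and states have $\gamma=0$. Under the normalization of Section 2.2, Theorem 2.1 therefore applies to them at every tax rate.

The algorithm also does not need the rate to be flat. If agent $i$ pays a rate $\tau_{is}\in[0,\tau]$ on good $s$, define $\hat c_i$ using the rates $(1-\eta)\tau_{is}$. The functions $\varphi_s$ remain convex with slopes in $[1,\hat t\,]$, and the proof is unchanged. Thus Theorem 2.1 covers a fixed number of countries with arbitrary tariffs of at most $\tau$, when revenue is shared equally.

### 5.2. Well-conditioned utilities

Say that a $C^2$ utility $u$ is *$\kappa$-conditioned* if, at each $x\in X$, there is a positive diagonal matrix $\Lambda$ for which the eigenvalues of $-\Lambda D^2u(x)\Lambda$ lie in $[1,\kappa]$. The threshold is sharp for this more familiar class too.

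**COROLLARY 5.1.** *Fix $\tau$ and $\kappa\ge1$. If*

$$(\sqrt\kappa-1)(\sqrt{1+\tau}-1)\le2,$$

*then the conclusion of Theorem 2.1 holds for economies with $\kappa$-conditioned utilities. Otherwise, the conclusion of Theorem 2.2 holds for two agents with $\kappa$-conditioned quadratic utilities.*

PROOF. Let $\gamma=\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$. The displayed condition is then $\gamma t\le1$. Put $\rho=(\kappa-1)/(\kappa+1)=2\sqrt\gamma/(1+\gamma)$.

Let $H=-D^2u(x)$, and let $B$ be diagonal with entries in $[\gamma,1]$. We claim that $B\xi\cdot H\xi\ge0$ for all $\xi$. Since $B$ commutes with $\Lambda$, we may assume that $H$ is a positive multiple of $I+J$, where $J$ has operator norm at most $\rho$. We use the standard proof of Kantorovich's inequality. From $(1+\gamma)d\ge d^2+\gamma$ for $d\in[\gamma,1]$, we get

$$(1+\gamma)\,B\xi\cdot\xi\ge\|B\xi\|^2+\gamma\|\xi\|^2\ge2\sqrt\gamma\,\|B\xi\|\|\xi\| .$$

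So $B\xi\cdot\xi\ge|B\xi\cdot J\xi|$, which proves the claim. Integrating along segments gives $\gamma(u)\le\gamma$, and Theorem 2.1 applies.

Conversely, if the condition fails then $t>1$ and $\kappa>\big((\sqrt t+1)/(\sqrt t-1)\big)^2$. The Hessian of $Q$, scaled to have unit diagonal, has eigenvalues $1\pm2\sqrt t/(1+t)$, whose ratio is exactly this last quantity. So the utilities of Section 4 are $\kappa$-conditioned when $\mu$ is a small enough constant. □

For example, at a tax rate of 21% the threshold is $\kappa=441$.

### 5.3. Destroyed revenue

Suppose instead that the tax is collected in kind and destroyed. An agent who trades to the bundle $v$ then consumes $\omega_i+\min\{v-\omega_i,(v-\omega_i)/t\}$, coordinatewise. Her utility is a concave, nondecreasing function of $v$. In terms of $v$ this is an untaxed economy, so Theorem 2.1 applies to it with no restriction on $\gamma$.

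The agents face the same gap between buying and selling prices as before. The hardness in Theorem 2.2 therefore depends on the revenue being returned.

## 6. CONCLUDING REMARKS

A fixed number of agents does not by itself make Walrasian equilibrium easy to approximate. In the untaxed economy, efficiency reduces the problem for given weights to concave maximization. With a tax, a law of demand can take the place of efficiency as long as $\gamma(1+\tau)\le1$. Beyond that point, two price-taking agents can encode a game with arbitrarily many players, and the contrast with Nash equilibrium disappears.

Two questions remain open. First, the constant accuracy in Theorem 2.2 deteriorates as $\gamma(1+\tau)$ approaches $1$, and we do not know the best accuracy attainable in polynomial time just above the threshold. Second, our threshold concerns whole classes of utilities. Particular families above it may still be tractable, since $\gamma$ depends on the utility function chosen to represent a preference.

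## REFERENCES

BABICHENKO, Y., PAPADIMITRIOU, C., AND RUBINSTEIN, A. 2016. Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash. In *Proceedings of ITCS*. arXiv:1504.02411.

BEWLEY, T. 1980. The permanent income hypothesis and short-run price stability. *Journal of Economic Theory 23*.

CHEN, X., DAI, D., DU, Y., AND TENG, S.-H. 2009a. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In *Proceedings of FOCS*.

CHEN, X., DENG, X., AND TENG, S.-H. 2009b. Settling the complexity of computing two-player Nash equilibria. *J. ACM 56*.

CHEN, X., PAPARAS, D., AND YANNAKAKIS, M. 2017. The complexity of non-monotone markets. *J. ACM 64*.

CODENOTTI, B., RADEMACHER, L., AND VARADARAJAN, K. 2006. Computing equilibrium prices in exchange economies with tax distortions. In *Proceedings of ICALP*, 584–595.

DEVANUR, N. R. AND KANNAN, R. 2008. Market equilibria in polynomial time for fixed number of goods or agents. In *Proceedings of FOCS*.

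ECHENIQUE, F. AND WIERMAN, A. 2012. Finding a Walrasian equilibrium is easy for a fixed number of agents. Working paper; also in *Proceedings of the ACM Conference on Electronic Commerce*.

FOSTER, E. AND SONNENSCHEIN, H. 1970. Price distortion and economic welfare. *Econometrica 38*.

FREUND, Y. AND SCHAPIRE, R. E. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior 29*.

GARG, J., TAO, Y., AND VÉGH, L. A. 2022. Approximating equilibrium under constrained piecewise linear concave utilities with applications to matching markets. In *Proceedings of SODA*.

KEHOE, T. J., LEVINE, D. K., AND ROMER, P. M. 1992. On characterizing equilibria of economies with externalities and taxes as solutions to optimization problems. *Economic Theory 2*.

KOZLOV, M. K., TARASOV, S. P., AND KHACHIYAN, L. G. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics 20*.

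MCLENNAN, A. AND TOURKY, R. 2010. Imitation games and computation. *Games and Economic Behavior 70*.

NEGISHI, T. 1960. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica 12*.

OPENAI. 2026. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math.

ROCKAFELLAR, R. T. 1970. *Convex Analysis*. Princeton University Press.

RUBINSTEIN, A. 2018. Inapproximability of Nash equilibrium. *SIAM Journal on Computing 47*.

SHOVEN, J. B. AND WHALLEY, J. 1973. General equilibrium with taxes: a computational procedure and an existence proof. *Review of Economic Studies 40*.
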